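# Error Thresholds for Networked Federated Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked federated learning trains one model per node of a graph by minimizing local losses plus a generalized total variation (GTV). Its primal-dual algorithm is known to converge when the errors in its updates are summable. We study how far this condition can be relaxed for worst-case errors, norm penalties and smooth, strongly convex local losses. Errors of the local solvers need only be square-summable. For the network Lasso in dimension at least two, a five-node example shows that nothing weaker suffices. Arbitrary vanishing solver errors are tolerated on all networks if and only if the penalty norm is polyhedral. Our main construction concerns errors in the transmitted weights. For the network Lasso on at most $N$ nodes, in dimension at least two, such errors of size $k^{-\alpha}$ in iteration $k$ have the critical exponent $\alpha=1-2^{-\Theta(N)}$. In these examples the iterates wander along a set of solutions. The last construction also harms accuracy: a persistent transmission error $\varepsilon$ can cause a mean squared error of order $\varepsilon^{1+2^{-\Theta(N)}}$ on the training nodes, whereas polyhedral penalties give $O(\varepsilon^2)$.

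## 1 Introduction

Phones, wearables and sensors hold local datasets that are linked by a similarity network. SarcheshmehPour, Tian, Zhang and Jung [1] learn a separate model for each dataset by GTV minimization. Their Algorithm 1 is a primal-dual method that passes messages along the edges of the network.

Such devices cannot execute the algorithm exactly. They solve their local problems numerically and transmit their weights with finite precision. Robustness to both effects is one of the main claims of [1]. It rests on the guarantee that the algorithm converges if the norms of the errors have a finite sum [1, Sec. 3]. This guarantee excludes errors of size $1/k$, and it is the same for all penalties. We show that the true thresholds depend both on the penalty and on the step in which the error occurs.

### 1.1 Related Work

The algorithm of [1] is a preconditioned Chambolle–Pock method [2, 3]. Summability is the classical error condition for proximal point methods [4], Douglas–Rachford splitting [5] and primal-dual splitting [6]. Rasch and Chambolle [7] derive rates for inexact primal-dual methods, and the journal version of [1] cites their work for robustness [8]. Other analyses of GTV minimization concern exact iterations [9] or exact minimizers [10].

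Several weaker error conditions are known. Han and He [11] allow square-summable *relative* tolerances, whereas our errors are absolute. Zaslavski [12] obtains approximate solutions under non-summable errors, and our Lemma 1 is of this kind. Simpson-Porco [13] bounds the $L_2$ gain of continuous-time primal-dual dynamics. Our treatment of solver errors in Theorem 1 combines that idea with a standard quasi-Fejér argument [14]. We are not aware of earlier matching lower bounds for GTV minimization, or of a characterization of the penalties that tolerate all vanishing solver errors.

Two further ideas come from elsewhere. Error bounds whose exponent is halved at each level of degeneracy are due to Wang and Pang [15] and Sturm [16]. We adapt their argument to vector-valued flows and realize repeated halving inside a network Lasso [17]. Second-order drift along a set of minimizers is known for noisy gradient descent [18].

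### 1.2 Contribution

We distinguish errors of the local *solvers*, errors on the *links* that carry weights, and errors in the *dual* update. Suppose that errors of one type occur and are bounded by $\varepsilon_k$ in iteration $k$. Under Assumption 1 below, the weights converge to a solution on every instance under the following conditions.

| Error type | Polyhedral norm, such as $\ell_1$ | Euclidean norm, dimension $\ge2$ |
|---|---|---|
| solver | if $\varepsilon_k\to0$ | iff $\sum\varepsilon_k^2<\infty$ |
| link | if $\varepsilon_k\to0$ | for non-increasing $\varepsilon_k$: iff $\varepsilon_k=O(k^{-\alpha})$ for all $\alpha<1$ |
| dual | iff $\sum\varepsilon_k<\infty$ | iff $\sum\varepsilon_k<\infty$ |

- We relax the summability condition of [1] (Theorem 1) and show that the result is exact for dual errors and for Euclidean solver errors (Theorem 2).
- We show that only polyhedral norms tolerate all vanishing solver errors (Theorem 3).
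- We construct networks on which the possible improvement for link errors is exponentially small in the number of nodes (Theorem 4).

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mathbf e_1,\mathbf e_2$ are the first two standard basis vectors. For a positive semi-definite matrix $Q$, we write $\|z\|_Q^2=z^TQz$. A norm is polyhedral if its unit ball is a polytope. The positive constants $C$ and $\kappa$ may depend on the instance and may change between lines.

## 2 Problem Formulation

The empirical graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected and has $N\ge2$ nodes and edge weights $A_e>0$. Node $i$ carries weights $w^{(i)}\in\mathbb R^n$. We orient the edges arbitrarily and put $(Dw)^{(e)}=w^{(i)}-w^{(j)}$ for $e=(i,j)$.

### 2.1 Networked Models

Local losses are available on a non-empty training set $\mathcal M\subseteq\mathcal V$. We write
$$f(w)=\sum_{i\in\mathcal M}\mathcal L^{(i)}(w^{(i)}),\qquad \|w\|_{\mathcal M}^2=\sum_{i\in\mathcal M}\|w^{(i)}\|^2 .$$
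Throughout, we impose the first assumption of [1].

**Assumption 1.** *Each $\mathcal L^{(i)}$ is twice continuously differentiable, and $\nabla^2\mathcal L^{(i)}\succeq\mu I$ for some $\mu>0$.*

Some curvature is needed to go beyond summability. If $\mathcal M=\mathcal V$ and all losses vanish, solver errors shared by all nodes simply add up.

### 2.2 Generalized Total Variation Minimization

Given a norm $\phi$ on $\mathbb R^n$ and $\lambda>0$, an *instance* is the problem
$$\min_w f(w)+g(Dw),\qquad g(v)=\lambda\sum_{e\in\mathcal E}A_e\phi(v^{(e)}).\tag{1}$$
The network Lasso is the case $\phi=\|\cdot\|$. The function $g$ is the support function of $B=\prod_e\lambda A_eB_*$, where $B_*$ is the unit ball of the dual norm.

The solution set $W^*$ is non-empty, convex and compact. By strong convexity, all solutions agree on $\mathcal M$. Fix a solution $\hat w$ and put
$$U^*=\{u\in B: D^Tu=-\nabla f(\hat w)\},\qquad Z^*=W^*\times U^* .$$
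The set $Z^*$ consists exactly of the pairs satisfying the optimality conditions
$$\nabla f(w)+D^Tu=0,\qquad u\in\partial g(Dw).\tag{2}$$
Indeed, every $w\in W^*$ has a multiplier in $U^*$, and $u^TDw$ has the same value for all $u\in U^*$.

## 3 Inexact Networked Federated Learning Algorithm

Let $T$ be block diagonal with blocks $\tau_iI$, where $1/\tau_i$ is the number of neighbours of node $i$. The primal update $\mathcal{PU}$ acts on a training node by
$$v\mapsto\arg\min_x\ \mathcal L^{(i)}(x)+\|x-v\|^2/(2\tau_i),$$
and leaves the other nodes unchanged. The dual update is the Euclidean projection $P_B$. With errors, Algorithm 1 of [1] starts at $w_0=0$, $u_0=0$ and iterates
$$\begin{aligned}
w_{k+1}&=\mathcal{PU}(w_k-TD^Tu_k)+a_k,\\
\tilde u_{k+1}&=P_B\big(u_k+\tfrac12[D(2w_{k+1}-w_k)+b_k]\big),\\
u_{k+1}&=\tilde u_{k+1}+c_k .
\end{aligned}\tag{3}$$
Here $a_k$ is the *solver error*, which is supported on $\mathcal M$, $b_k$ is the *link error*, and $c_k$ is the *dual error*. They occur in steps 6, 9 and 10 of that algorithm. We write $z_k=(w_k,u_k)$.

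A *budget* is a sequence $\varepsilon_k\ge0$. An instance *tolerates* a budget for one error type if $w_k$ converges to a solution whenever the errors of that type have norm at most $\varepsilon_k$ and the other errors are zero.

## 4 Robustness Aspects

We first record that vanishing errors cannot keep the iterates away from the solution set.

**Lemma 1.** *Start (3) at any point. If all errors tend to zero, then $\operatorname{dist}(z_k,Z^*)\to0$ and $z_{k+1}-z_k\to0$. Moreover, there is $\varepsilon_*>0$ such that all runs from this point with errors of norm at most $\varepsilon_*$ stay in one bounded set.*

Vanishing errors can therefore prevent convergence only at nodes outside $\mathcal M$, and only if (1) has several solutions. Persistent errors also affect the training nodes. The next theorem controls both effects.

**Theorem 1.** *Let $p=2$ if $\phi$ is polyhedral, $p=1/(1-2^{-N})$ if $\phi$ is Euclidean and $n\ge2$, and $p=1$ otherwise. Put*
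$$\omega_k=\|a_k\|^2+\|b_k\|^p+\|c_k\| .$$

*(a) If $\sum_k\omega_k<\infty$, then $w_k$ converges to a solution of (1).*

*(b) If all errors have norm at most $\varepsilon_*$, then for every $K$,*
$$\sum_{k=1}^K\|w_k-\hat w\|_{\mathcal M}^2\le C\Big(1+\sum_{k<K}\omega_k\Big).$$

The conditions on solver and dual errors are exact in the following sense.

**Theorem 2.** *(a) For the Euclidean norm and $n\ge2$, there is a five-node instance that tolerates no solver budget with $\sum_k\varepsilon_k^2=\infty$.*

*(b) For every norm, there is a five-node instance that tolerates no dual budget with $\sum_k\varepsilon_k=\infty$.*

For polyhedral norms, solver and link errors may decay arbitrarily slowly. No other norm allows this.

**Theorem 3.** *(a) Let $\phi$ be polyhedral. If $a_k\to0$, $b_k\to0$ and $\sum_k\|c_k\|<\infty$, then $w_k$ converges to a solution of (1).*

*(b) Let $\phi$ be any other norm. Then there are a five-node instance and errors $a_k\to0$, $b_k=c_k=0$ for which $w_k$ does not converge.*

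The Euclidean exponent $p$ in Theorem 1 is exponentially close to one. Our main construction shows that this is unavoidable.

**Theorem 4.** *Let $n\ge2$, let $d\ge0$ be an integer and put $q=1/(1-2^{-d-1})$. There is a network Lasso instance with $4d+7$ nodes, unit edge weights and quadratic losses with the following properties.*

*(a) It tolerates no non-increasing link budget with $\limsup_k k\varepsilon_k^q=\infty$.*

*(b) For every sufficiently small $\varepsilon>0$, some constant link error of norm $\varepsilon$, with no other errors, gives*
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\|w_k-\hat w\|_{\mathcal M}^2\ge\kappa\varepsilon^q .$$

**Corollary.** *Consider the network Lasso with $n\ge2$.*

*(a) Let $N\ge7$ and $\alpha\ge0$. The link budget $(k+1)^{-\alpha}$ is tolerated by all instances with at most $N$ nodes if $\alpha>1-2^{-N}$. It is not tolerated by all of them if $\alpha<1-2^{-\lfloor(N-3)/4\rfloor}$.*

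*(b) A non-increasing link budget is tolerated by all instances if and only if $\varepsilon_k=O(k^{-\alpha})$ for every $\alpha<1$.*

The positive statements follow from Theorem 1(a). The negative ones follow from Theorem 4(a), with $d=\lfloor(N-7)/4\rfloor$ in part (a) and with $d$ sufficiently large in part (b).

Theorem 4(b) concerns the training nodes, where the solution is unique. Their root mean squared error is at least of order $\varepsilon^{q/2}$, and $q/2\to1/2$ as $d$ grows. Almost half of the transmitted digits can thus be lost. By Theorem 1(b), the corresponding error is $O(\varepsilon)$ for solver errors under any norm, and for link errors under a polyhedral norm.

## 5 Two Networks

Both networks have unit edge weights and losses $\frac12\|v-y^{(i)}\|^2$. The only node outside $\mathcal M$ is a centre $o$. We take $\lambda=1$ unless stated otherwise.

**The star.** There are four edges $(o,i)$, $i=1,\dots,4$, with dual variables $u^{(i)}$. Given $v\neq0$ and $s\in\partial\phi(v)$, put
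$$y^{(1)}=y^{(2)}=-s,\qquad y^{(3)}=y^{(4)}=v+s.\tag{4}$$
Condition (2) holds with the left leaves $1,2$ at $0$, the right leaves $3,4$ at $v$, the centre anywhere on the segment between them, and $u=(s,s,-s,-s)$. The leaf equations determine $u$, so $U^*$ is this single point.

In the Euclidean case, spreading the left leaves sideways by $\varepsilon$ weakens their joint pull by an amount of order $\varepsilon^2$. The centre then drifts to the right.

**The amplifier.** This network lies in $\mathbb R^2$, which we regard as a coordinate plane when $n>2$. For $0\le j\le d$, let $s_j=\mathbf e_2$ if $d-j$ is even and $s_j=\mathbf e_1$ otherwise. The left wing has a hub $h$ and nodes $i_0,\dots,i_d$. Its edges and a flow $\hat u$ on them are as follows.

| Edge | Flow $\hat u$ |
|---|---|
| $(i_0,h)$ | $0$ |
| $(i_j,h)$ and $(i_j,i_{j-1})$, for $1\le j\le d$ | $s_j$ |
| $(o,i_d)$ | $\mathbf e_1$ |

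The wing also has nodes $i_0',\dots,i_d'$, joined to each other and to $h$ and $o$ in the same way. Their flows are reflected in the first coordinate axis. The right wing is a copy of the left wing with all flows negated. There are $4d+7$ nodes in total.

Put $\hat w=0$ on the left wing, and $\hat w=\mathbf e_1$ on the right wing and at $o$. Define the data by $y^{(i)}=\hat w^{(i)}+(D^T\hat u)^{(i)}$. The four flows at $o$ cancel, so $(\hat w,\hat u)$ satisfies (2).

Node $i_j$ prefers to lie in direction $s_j$ from both $h$ and $i_{j-1}$. A small sideways offset between these two nodes pushes it much farther out. That displacement is the sideways offset for the next node.

## 6 Conclusion

For norm penalties and smooth, strongly convex losses, the summability condition of [1] splits into three different conditions. The largest difference between penalties concerns link errors. The $\ell_1$ penalty needs no decay rate, while the network Lasso needs almost $1/k$ in the worst case. Our lower bounds use adversarial errors and degenerate instances, and our constants depend on the instance. The thresholds for random errors remain open, as does the constant in the exponent $2^{-\Theta(N)}$.

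## A Proofs of Lemma 1 and Theorem 1

We derive an identity for one iteration, prove stability, and bound the distance of a flow from $U^*$. We then combine these facts.

**Step 1 (one iteration).** Put
$$Q=\begin{pmatrix}T^{-1}&-D^T\\-D&2I\end{pmatrix}.$$
This matrix is positive semi-definite because
$$\|(w,u)\|_Q^2=\sum_{e=(i,j)}\big(\|w^{(i)}-u^{(e)}\|^2+\|w^{(j)}+u^{(e)}\|^2\big).$$
Define $z'=(w_{k+1},\tilde u_{k+1})$ and
$$\begin{aligned}
\nu_{k+1}&=2(u_k-\tilde u_{k+1})+D(2w_{k+1}-w_k)+b_k,\\
\delta_k&=\nabla f(w_{k+1}-a_k)-\nabla f(w_{k+1})-T^{-1}a_k .
\end{aligned}$$
By (3), $\nu_{k+1}$ is normal to $B$ at $\tilde u_{k+1}$. Equivalently, $\tilde u_{k+1}\in\partial g(\nu_{k+1})$. The vector $\delta_k$ is supported on $\mathcal M$, and $\|\delta_k\|\le C\|a_k\|$ when iterates and errors are bounded. The optimality condition for $\mathcal{PU}$ gives
$$Q(z_k-z')=\begin{pmatrix}\nabla f(w_{k+1})+D^T\tilde u_{k+1}+\delta_k\\ \nu_{k+1}-Dw_{k+1}-b_k\end{pmatrix}.\tag{5}$$

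**Step 2 (proof of Lemma 1).** Let $J$ denote one error-free iteration. It fixes every point of $Z^*$. By (3), $Jz$ is a Lipschitz function of $Qz$, so
$$\|Jz-J\bar z\|\le C\|z-\bar z\|_Q .\tag{6}$$
Without errors, the right side of (5) is a value at $z'$ of a monotone operator whose zero set is $Z^*$. Hence
$$\|Jz-J\bar z\|_Q^2+\|(z-Jz)-(\bar z-J\bar z)\|_Q^2\le\|z-\bar z\|_Q^2 .\tag{7}$$

Let $\Delta(z)=\min_{z^*\in Z^*}\|z-z^*\|_Q$. By (7), $\Delta(Jz)\le\Delta(z)$. Equality forces $Q(z-Jz)=0$, hence $Jz\in Z^*$ and $\Delta(z)=0$. For $r>0$, the set $\{\Delta=r\}$ is compact modulo $\ker Q$. Thus $\Delta(Jz)\le r-\eta(r)$ on this set, for some $\eta(r)>0$.

If $\Delta(z)\ge r$, take the point $z_r$ with $\Delta(z_r)=r$ on the segment from $z$ to a nearest point of $Z^*$. Then
$$\Delta(Jz)\le\|z-z_r\|_Q+\Delta(Jz_r)\le\Delta(z)-\eta(r).$$
With $E_k=\|a_k\|+\|b_k\|+\|c_k\|$, we have $\|z_{k+1}-Jz_k\|\le CE_k$. Therefore, for every $r>0$,
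$$\Delta(z_{k+1})\le\max\{r,\Delta(z_k)-\eta(r)\}+CE_k .$$
If $E_k\to0$, this gives $\Delta(z_k)\to0$. If $CE_k\le\eta(1)$ for all $k$, it gives $\Delta(z_k)\le\max\{\Delta(z_0),1+\eta(1)\}$.

By (6), $\operatorname{dist}(z_{k+1},Z^*)\le C(\Delta(z_k)+E_k)$ and $\|Jz_k-z_k\|\le C\operatorname{dist}(z_k,Z^*)$. All claims of Lemma 1 follow. ∎

**Step 3 (flows).** We claim that
$$\operatorname{dist}(u,U^*)\le C\|D^Tu+\nabla f(\hat w)\|^\theta\quad\text{for all }u\in B,\tag{8}$$
where $\theta=1$, $2^{-(N-1)}$ or $0$ in the three cases of Theorem 1. In each case $p=2/(2-\theta)$.

For $\theta=0$, the claim says only that the distance is bounded. For polyhedral $\phi$, it is Hoffman's bound [19]: the distance to a non-empty polyhedron is at most a constant times the violation of its defining constraints. The Euclidean case follows from the next lemma.

**Lemma 2.** *Consider a graph with $N$ nodes and $N-m$ connected components. Let $B$ be a product of Euclidean balls with radii $\rho_e>0$, and suppose $U=\{u\in B:D^Tu=\beta\}$ is non-empty. Then $\operatorname{dist}(u,U)\le C\|D^Tu-\beta\|^{2^{-m}}$ for all $u\in B$.*

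*Proof.* We use induction on $m$. If $m=0$, there are no edges. Let $m\ge1$ and put $\gamma=\|D^Tu-\beta\|$. Since $\gamma$ is bounded on $B$, a bound with a larger exponent also suffices.

Suppose $U$ contains an interior point $u^\circ$ of $B$. Choose $v$ with $D^Tv=\beta$ and $\|v-u\|\le C\gamma$. For $t=\min\{1,C'\gamma\}$ with $C'$ large enough, the point $(1-t)v+tu^\circ$ lies in $U$. Its distance from $u$ is $O(\gamma)$.

Otherwise, a non-zero vector $\chi$ separates $B$ from the affine space $\{D^Tu=\beta\}$. It is orthogonal to $\ker D^T$, so $\chi=D\pi$ for some $\pi$, and separation gives $\sum_e\rho_e\|\chi^{(e)}\|\le\pi^T\beta$. For $u\in B$, therefore,
$$\sum_e\big(\rho_e\|\chi^{(e)}\|-\langle u^{(e)},\chi^{(e)}\rangle\big)\le\pi^T(\beta-D^Tu)\le C\gamma .$$
All summands are non-negative. On an edge with $\chi^{(e)}\ne0$, put $\sigma_e=\chi^{(e)}/\|\chi^{(e)}\|$. Then
$$\|u^{(e)}-\rho_e\sigma_e\|^2\le2\rho_e\big(\rho_e-\langle u^{(e)},\sigma_e\rangle\big)\le C\gamma .$$
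In particular, every element of $U$ equals $\rho_e\sigma_e$ on these edges. Delete these edges and subtract their fixed contribution from $\beta$. The remaining part of $u$ has residual $O(\sqrt\gamma)$.

The number of components has increased, because $\pi$ is constant on each new component and $D\pi\neq0$ on the original graph. The induction hypothesis completes the proof. ∎

**Step 4 (proof of Theorem 1).** In both parts, the iterates are bounded by Lemma 1. Fix $w^*\in W^*$ and define
$$\Lambda(z)=\min_{u^*\in U^*}\|z-(w^*,u^*)\|_Q^2 .$$
Since $D^Tu^*$ is constant on $U^*$, the minimum for $z=(w,u)$ is attained at the Euclidean projection $u^*=P_{U^*}u$, and
$$\Lambda(z)=\|w-w^*\|_{T^{-1}}^2-2\langle w-w^*,D^Tu+\nabla f(\hat w)\rangle+2\operatorname{dist}(u,U^*)^2 .\tag{9}$$

Put $z^*=(w^*,P_{U^*}u_k)$, $\ell=\|w_{k+1}-\hat w\|_{\mathcal M}$ and $r_k^2=\|z'-z_k\|_Q^2+\mu\ell^2$. Take the inner product of (5) with $z'-z^*$. Using (2), strong convexity and monotonicity of the normal cone of $B$, we get
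$$\langle Q(z_k-z'),z'-z^*\rangle\ge\mu\ell^2-\|\delta_k\|\ell-\|b_k\|\,\|\tilde u_{k+1}-P_{U^*}u_k\| .$$
Twice the left side equals $\|z_k-z^*\|_Q^2-\|z'-z^*\|_Q^2-\|z'-z_k\|_Q^2$. Consequently,
$$\Lambda(z')\le\Lambda(z_k)-r_k^2+\|\delta_k\|^2/\mu+2\|b_k\|\,\|\tilde u_{k+1}-P_{U^*}u_k\| .\tag{10}$$

We bound the last factor. Projection onto the convex set $\{w^*\}\times U^*$ is non-expansive in $\|\cdot\|_Q$, so $\|P_{U^*}\tilde u_{k+1}-P_{U^*}u_k\|\le r_k$. The first row of (5) gives
$$\|D^T\tilde u_{k+1}+\nabla f(\hat w)\|\le C(r_k+\|a_k\|).$$
By (8) and boundedness, the last factor in (10) is at most $C(r_k+\|a_k\|)^\theta$. Young's inequality bounds the whole last term by $r_k^2/2+\|a_k\|^2/2+C\|b_k\|^p$. Passing from $z'$ to $z_{k+1}$ changes $\Lambda$ by at most $C\|c_k\|$. Thus
$$\Lambda(z_{k+1})\le\Lambda(z_k)-r_k^2/2+C\omega_k .\tag{11}$$

Summing (11) proves (b). In case (a), (11) shows that $\Lambda(z_k)$ converges. By (9) and Lemma 1, $\|w_k-w^*\|_{T^{-1}}$ then converges for every $w^*\in W^*$. Choosing $w^*$ to be a cluster point of $w_k$ shows that $w_k\to w^*$. ∎

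## B Proof of Theorem 2

By decreasing the budget, we may assume that $\varepsilon_k\to0$ while the relevant series still diverges. Take the Euclidean star with $v=s=\mathbf e_1$. At a leaf,
$$w^{(i)}_{k+1}=\tfrac12\big(w^{(i)}_k+u^{(i)}_k+y^{(i)}\big)+a_k^{(i)}.$$
Write $x_k=w_k^{(o)}$ and let $P$ be the projection onto the unit ball. With $b_k=0$, substitution in (3) gives
$$\begin{aligned}
x_{k+1}&=x_k-\tfrac14\textstyle\sum_iu_k^{(i)},\\
u^{(i)}_{k+1}&=P\big(\tfrac12(u_k^{(i)}-y^{(i)})+x_{k+1}-\tfrac12x_k-a_k^{(i)}\big)+c_k^{(i)} .
\end{aligned}\tag{12}$$
Our errors lie in the first coordinate plane. They preserve the symmetry that reflects the second coordinate and swaps $1\leftrightarrow2$ and $3\leftrightarrow4$. We can therefore write
$$x_k=t_k\mathbf e_1,\qquad u_k^{(1)}=(\xi_k,\eta_k),\qquad u_k^{(3)}=(\xi_k',\eta_k'),$$
and $t_{k+1}-t_k=-(\xi_k+\xi_k')/2$.

We show that from any such state, errors on the left side eventually force $t_k>2/3$. By symmetry, errors on the right side eventually force $t_k<1/3$. Alternating these phases prevents convergence.

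**Step 1 (the undisturbed side).** Suppose that errors occur only on the left and that $t_k\le2/3$ forever. By Lemma 1, $u_k^{(3)}\to-\mathbf e_1$ and $x_{k+1}-x_k\to0$. For $i=3$, the argument of $P$ in (12) thus has first coordinate at most $-7/6+o(1)$. Hence, eventually,
$$\xi_k'=-\sqrt{1-\eta_k'^2}\le-1+\eta_k'^2 .$$
Equation (12) also gives $|\eta'_{k+1}|\le|\eta'_k|/2$, so $\sum_k\eta_k'^2<\infty$.

**Step 2 (solver errors).** Put $a_k^{(1)}=-a_k^{(2)}=\zeta_k\mathbf e_2$ with $|\zeta_k|=\varepsilon_k/\sqrt2$. Choose the sign so that $|\eta_k/2-\zeta_k|\ge|\zeta_k|$. The arguments of $P$ are bounded, so $|\eta_{k+1}|\ge\kappa\varepsilon_k$. Since $\xi_k\le1-\eta_k^2/2$, eventually
$$t_{k+1}-t_k\ge\eta_k^2/4-\eta_k'^2/2 .$$
The right side has infinite sum, contradicting $t_k\le2/3$. This proves (a).

**Step 3 (dual errors).** Instead put $c_k^{(1)}=c_k^{(2)}=-\varepsilon_k\mathbf e_1/\sqrt2$. The entire run stays on the first axis. We have $\xi_{k+1}\le1-\varepsilon_k/\sqrt2$, and $\xi_k'=-1$ eventually. Again $t_k\to\infty$, a contradiction.

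For a general norm, choose orthonormal coordinates and $\lambda$ so that $\mathbf e_1$ is a point of $\lambda B_*$ farthest from the origin. Then $\lambda B_*$ contains $[-\mathbf e_1,\mathbf e_1]$ and lies in the unit ball. Its projection agrees with $P$ on the first axis, so the same data and errors produce the same run. This proves (b). ∎

## C Proof of Theorem 3

**Step 1 (a nearly conserved quantity).** Let $\phi$ be polyhedral. Then $W^*$ is a polytope, since it is obtained by fixing the weights on $\mathcal M$ and minimizing $g(Dw)$. In Steps 1 and 2, distances between weights and orthogonal projections refer to $\|\cdot\|_{T^{-1}}$.

By Lemma 1, all cluster points of $w_k$ lie in $W^*$. Among them, choose $w^\circ$ whose smallest containing face $F$ has the largest dimension. Let $H$ be the direction space of $F$, and let $\Pi$ be the projection onto $H$.

Lemma 1 also gives $\nu_k-Dw_k\to0$. Since $g$ is polyhedral, $\partial g(\nu)\subseteq\partial g(Dw^\circ)$ for $\nu$ near $Dw^\circ$. Hence there is $r>0$ such that $\tilde u_k\in\partial g(Dw^\circ)$ whenever $k$ is large and $w_k$ is within $r$ of $w^\circ$.

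Let $v\in H$. Then $v$ vanishes on $\mathcal M$, and $g(D(w^\circ+tv))$ is constant for small $|t|$. For the above indices $k$, it follows that $\langle\tilde u_k,Dv\rangle=0$. By (3),
$$\langle v,T^{-1}(w_{k+1}-w_k)\rangle=-\langle Dv,u_k\rangle=-\langle Dv,c_{k-1}\rangle .$$
Thus
$$\|\Pi(w_{k+1}-w_k)\|_{T^{-1}}\le C\|c_{k-1}\| .\tag{13}$$

**Step 2 (trapping).** Decrease $r$ so that the closed ball of radius $2r$ around $w^\circ$ meets only faces containing $w^\circ$. All these faces contain $F$. By maximality, every cluster point in the ball lies in $F$. Hence $(I-\Pi)(w_k-w^\circ)\to0$ along the iterates in the ball.

Fix $r'\in(0,r]$. Choose a large $k_1$ with $w_{k_1}$ within $r'/3$ of $w^\circ$, such that from $k_1$ on:

- all steps have length at most $r$;
- the right sides of (13) sum to at most $r'/3$;
- $(I-\Pi)(w_k-w^\circ)$ has length at most $r'/3$ whenever $w_k$ is in the ball.

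Suppose $w_{k_1},\dots,w_k$ are within $r'$ of $w^\circ$. Then $w_{k+1}$ is in the ball. The component of $w_{k+1}-w^\circ$ in $H$ has length at most $2r'/3$, and the orthogonal component has length at most $r'/3$. By induction, all later iterates are within $r'$ of $w^\circ$. Since $r'$ was arbitrary, this proves (a).

**Step 3 (other norms).** The unit ball of a non-polyhedral norm has infinitely many extreme points. Choose distinct extreme points $v_j\to v$ and subgradients $s_j\in\partial\phi(v_j)$ with $s_j\to s$. Then $\phi(v)=1$ and $s\in\partial\phi(v)$. Use the star with the data (4).

For each $j$, consider the weights and flows
$$w^{(o)}=w^{(3)}=w^{(4)}=v,\qquad w^{(1)}=v-v_j,\qquad w^{(2)}=v-v_{j+1},$$
$$u^{(1)}=s_j,\qquad u^{(2)}=s_{j+1},\qquad u^{(3)}=u^{(4)}=-(s_j+s_{j+1})/2 .$$
They satisfy (2) for the modified data $y_j^{(i)}=w^{(i)}-u^{(i)}$, and $y_j\to y$.

This solution of the modified instance is unique. Any other solution has the same leaves and a centre $v-x$ with $x\ne0$ and
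$$\phi(v_j-x)+\phi(v_{j+1}-x)+2\phi(x)=2 .$$
Both triangle inequalities $\phi(v_l-x)+\phi(x)\ge1$, for $l=j,j+1$, must then be equalities. Extremality gives $x/\phi(x)=v_j=v_{j+1}$, a contradiction. Exchanging the two sides by $w\mapsto v-w$ gives data $y_j'\to y$ whose unique solution has centre $0$.

The constant solver error $(y_j-y)/2$ turns (3) into the exact algorithm for the data $y_j$. By Lemma 1, we can apply it until the centre is within $\|v\|/3$ of $v$. We then apply $(y_j'-y)/2$ until the centre is within $\|v\|/3$ of $0$, increase $j$, and repeat. The errors tend to zero and the centre does not converge. ∎

## D Proof of Theorem 4

We use the amplifier. All data and errors lie in the first coordinate plane, and so do the iterates.

**Step 1 (a shifted problem).** For small $\varepsilon>0$, let $b$ equal $-\varepsilon s_0$ on $(i_0,h)$, its reflection on $(i_0',h)$, and zero elsewhere. Its norm is $\sqrt2\varepsilon$. Put $\psi_s(v)=\|v\|-s^Tv$, which is non-negative for $\|s\|\le1$. Since $\nabla f(\hat w)=-D^T\hat u$, the function $f(w)+g(Dw+b)$ differs by a constant from
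$$\Phi(w)=\tfrac12\|w-\hat w\|_{\mathcal M}^2+\sum_e\psi_{\hat u^{(e)}}\big((Dw+b)^{(e)}\big).$$

Suppose $b$ is the only error during $K$ consecutive iterations. By (5) and convexity, each of them satisfies, for all $z=(w,u)$ with $u\in B$,
$$f(w_{k+1})+\langle u,Dw_{k+1}+b\rangle-f(w)-\langle u_{k+1},Dw+b\rangle\le\tfrac12\|z_k-z\|_Q^2-\tfrac12\|z_{k+1}-z\|_Q^2 .$$
Sum these inequalities, use $\langle u_{k+1},Dw+b\rangle\le g(Dw+b)$, apply Jensen's inequality and maximize over $u$. The average $\bar w$ of the $K$ new iterates satisfies the usual ergodic bound [2],
$$\Phi(\bar w)\le\min\Phi+C/K .\tag{14}$$
If all earlier errors were at most $\varepsilon_*$, then $C$ is independent of $\varepsilon$ and of the starting time. This follows from Lemma 1 and the uniform boundedness of the minimizers of $\Phi$ for small $\varepsilon$.

**Step 2 (the minimum is small).** Put $V=\varepsilon^q$ and $R_j=V^{1-2^{j-d-1}}$. Then
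$$R_0=\varepsilon,\qquad R_d=\sqrt V,\qquad R_{j-1}^2=VR_j,$$
and $R_j/V\to\infty$ as $\varepsilon\to0$.

Place the left hub at $0$, node $i_j$ at $R_js_j$ and node $i_j'$ at its reflection. Place the centre and the right wing at $\mathbf e_1$. The edges at the hub and all edges on the right contribute nothing to $\Phi$. Since $s_{j-1}\perp s_j$, the edge $(i_j,i_{j-1})$ contributes at most $R_{j-1}^2/(2R_j)=V/2$. The edge $(o,i_d)$ also contributes at most $V/2$, and the same bounds hold for the reflected edges. The quadratic term is at most $(d+1)V$. Hence
$$\min\Phi\le(2d+2)V .\tag{15}$$

**Step 3 (amplification).** Let $L=2d+3$. We claim that for small $\varepsilon$,
$$\Phi(w)\le LV\quad\Longrightarrow\quad\mathbf e_2^T\big(w^{(i_d)}-w^{(h)}\big)\ge\kappa\sqrt V .\tag{16}$$
Every term of $\Phi(w)$ is at most $LV$. Put $x_j=w^{(i_j)}-w^{(h)}$. The edge $(i_0,h)$ gives $\|x_0-\varepsilon s_0\|\le LV$, so $\|x_0\|\ge R_0/2$. Together with the other edges at the hub, it also gives
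$$s_j^Tx_j\ge\|x_j\|-2LV\qquad(0\le j\le d).\tag{17}$$

For a unit vector $s$, the component of $v$ orthogonal to $s$ has squared length at most $2\|v\|\psi_s(v)$. Apply this with $s=s_j$ to $v=x_j$ and to $v=x_j-x_{j-1}$. Since $s_{j-1}\perp s_j$,
$$\|x_{j-1}\|-2LV\le s_{j-1}^Tx_j-s_{j-1}^T(x_j-x_{j-1})\le2\sqrt{2LV(\|x_j\|+\|x_{j-1}\|)} .$$
Suppose $\|x_{j-1}\|\ge\kappa R_{j-1}$. For small $\varepsilon$, this exceeds $64LV$, so
$$\|x_j\|\ge\frac{\|x_{j-1}\|^2}{32LV}-\|x_{j-1}\|\ge\frac{\|x_{j-1}\|^2}{64LV}\ge\frac{\kappa^2}{64L}R_j .$$
Induction gives $\|x_d\|\ge\kappa\sqrt V$, with $\kappa$ depending only on $d$. Since $s_d=\mathbf e_2$, (17) yields (16).

**Step 4 (the centre moves).** We claim that for small $\varepsilon$,
$$\Phi(w)\le LV\ \text{ and }\ \mathbf e_1^Tw^{(o)}\le2/3\quad\Longrightarrow\quad\Phi(w)\ge\min\Phi+\kappa V .\tag{18}$$
The convex function $\Phi$ is invariant under reflecting the second coordinate and swapping primed with unprimed nodes in both wings. Averaging $w$ with its image does not increase $\Phi$ and preserves $t=\mathbf e_1^Tw^{(o)}$. We may therefore assume that $w$ is symmetric.

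The hubs and the centre then lie on the first axis. Write $w^{(i_d)}=(\xi,\eta)$. The quadratic term gives $|\xi|,|\eta|=O(\sqrt V)$, and (16) gives $\eta\ge\kappa\sqrt V$.

Move the centre and the right wing to $\mathbf e_1$. All terms belonging to the right wing become zero. The only other terms that change are those of the two left edges at the centre. Each changes from $G(t-\xi)$ to $G(1-\xi)$, where $G(r)=\sqrt{r^2+\eta^2}-r$ is decreasing. Each therefore falls by at least
$$G(2/3-\xi)-G(1-\xi)=(1/4+o(1))\eta^2 .$$
This proves (18).

**Step 5 (conclusion).** For (b), apply the link error $b$ in every iteration. By (14) and (15), $\Phi(\bar w)\le LV$ for all large $K$. Since $\hat w^{(i_d)}=\hat w^{(h)}$, (16) gives $\|\bar w-\hat w\|_{\mathcal M}^2\ge\kappa\varepsilon^q$. Jensen's inequality proves (b), after rescaling $\varepsilon$ by $\sqrt2$.

For (a), choose indices with $k_{m+1}\ge2k_m$ and $k_m\varepsilon_{k_m}^q\to\infty$. Choose amplitudes $\gamma_m\to0$ such that
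$$\sqrt2\,\gamma_m\le\min\{\varepsilon_{k_m},\varepsilon_*\},\qquad k_m\gamma_m^q\to\infty .$$
During the iterations $k_m/2<k\le k_m$, apply the link error of Step 1 with $\varepsilon=\gamma_m$. Use the left wing for even $m$, and the negated error on the right wing for odd $m$. Apply no errors at other times. The budget is respected because it is non-increasing.

For even $m$, the average over the block satisfies $\Phi(\bar w)\le\min\Phi+o(V)$ by (14). By (15) and (18), its centre has first coordinate above $2/3$ once $m$ is large. The same is then true of some iterate in the block. By symmetry, every late odd block contains an iterate whose centre has first coordinate below $1/3$. Hence $w_k$ does not converge. ∎
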